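# Convergence Domains of Uniform Size for Kurchatov's Method for Analytic Equations in One Complex Variable

Claude

*Autonomous unpublished manuscript*

**Abstract:** Semilocal theorems for Kurchatov's method guarantee convergence in domains that may shrink as solutions approach one another. We prove that for analytic equations in one complex variable the true convergence domain always contains a disc of fixed radius. Consider a compact family of holomorphic functions that does not contain the zero function, and a compact part of their domain. We show that there is $\rho>0$ such that every zero in this part attracts all starting pairs from some disc of radius $\rho$, with a uniform geometric error bound. Nothing is assumed about the multiplicities of the zeros or the distances between them. In particular, one finite set of complex starting pairs, depending only on $d$, finds every zero in the unit disc of every nonzero polynomial of degree at most $d$. The proof combines rescaling, degree growth of rational maps and Nevanlinna theory. It does not give a numerical value of $\rho$.

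## 1. Introduction

Let $F$ be holomorphic in a region $\Omega\subset\mathbb C$. We study the solution of the equation

$$F(x)=0\tag{1}$$

by Kurchatov's method of linear interpolation [2],

$$x_{n+1}=x_n-[2x_n-x_{n-1},x_{n-1};F]^{-1}F(x_n),\qquad n=0,1,\dots\tag{2}$$

This method needs no derivatives and converges quadratically near a simple zero. Its efficiency among secant-like methods is discussed in [4].

The main difficulty is the choice of $x_{-1}$ and $x_0$. Shakhno [3] obtained sufficient conditions from a cubic Kantorovich majorant. Argyros, Shakhno and Yarmola [1] weakened them by computing the Lipschitz constants on a restricted domain. These results hold in Banach spaces, but conditions of this kind are ill suited to close zeros. For $F(x)=x^3-\varepsilon^2x$, the quantity $|FF''|/|F'|^2$ tends to $2/3$ at every fixed $x\ne0$ as $\varepsilon\to0$, and so exceeds Kantorovich's threshold $1/2$. We ask whether the convergence domain itself degenerates in such situations.

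For Newton's method applied to polynomials it does not. Following work of Manning [5], Hubbard, Schleicher and Sutherland [6] constructed $O(d\log^2d)$ starting points that find all zeros of every polynomial of degree $d$ whose zeros lie in the unit disc. Their proof uses conformal maps of the immediate basins. Methods with memory act on $\mathbb C^2$, where this tool is unavailable; see [7–9] for the dynamics of the Secant method. We know of no earlier result of this kind for (2).

In this work we prove one, for arbitrary compact families of nonzero analytic functions. Iterates that approach a cluster of zeros are drawn to a single invariant curve, and we must show that this curve leads to each zero of the cluster. Picard's theorem does not suffice, because an iterate of (2) can land next to a zero $x_*$ and be thrown away again. This can happen when $F(x_{n-1})$ is close to $F(2x_*-x_{n-1})$. We show that the curve grows too fast for this to happen at every visit.

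Several ideas are borrowed. Rescaling limits are standard in complex dynamics [10]. Counting degrees along singularity patterns follows Halburd [11]. Lemma 3 is a form of a known inequality for valuations [12]. The use of Siu's inequality to obtain recursive height estimates comes from Xie [13] and Matsuzawa and Xie [14].

## 2. Divided Differences and the Convergence Theorem

Put $[u,v;F]=(F(u)-F(v))/(u-v)$ and $[u,u;F]=F'(u)$. Let $U(z,\rho)$ denote the open disc with centre $z$ and radius $\rho$.

**Definition 1.** *An orbit of $F$ is a sequence satisfying (2). It is well defined if all points used in (2) lie in the domain of $F$ and all the divided differences are nonzero.*

We use the following conditions (C):

$(c_1)$ $\mathcal F$ is a family of holomorphic functions on a region $\Omega\subset\mathbb C$, compact for locally uniform convergence.

$(c_2)$ The zero function does not belong to $\mathcal F$.

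$(c_3)$ $\Omega_0$ is a compact subset of $\Omega$.

**Theorem 1.** *Under conditions (C) there are $\rho>0$, $C>0$ and $\theta\in(0,1)$ with the following property. For every $F\in\mathcal F$ and every zero $x_*\in\Omega_0$ of $F$, there is a disc $U(z,\rho)\subset\Omega$ such that all $x_{-1},x_0\in U(z,\rho)$ generate a well-defined orbit, and*

$$|x_n-x_*|\le C\theta^n,\qquad n=0,1,\dots\tag{3}$$

The disc need not contain $x_*$. The proof occupies Sections 3–6.

**Corollary 1.** *Under conditions (C) there is a finite set $S\subset\Omega$ such that, for any $h$ with $0<|h|<\rho/2$, every zero in $\Omega_0$ of every $F\in\mathcal F$ is found, with estimate (3), from a pair $x_0\in S$, $x_{-1}=x_0+h$. This applies to:*

*(a) the zeros in $|x|\le1$ of all nonzero polynomials of degree at most $d$, with $S$ depending only on $d$;*

*(b) the zeros in $|x|\le1/2$ of all $F$ holomorphic in $U(0,1)$ with $F(0)=1$ and $|F|\le M$, with $S$ depending only on $M$.*

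**Proof.** Take the points of a square grid of mesh $\rho/2$ that lie in $\Omega$ within distance $C$ of $\Omega_0$. In (a), normalize the largest coefficient to have modulus one, which does not change (2). In (b), use Montel's theorem. □

We shall also use the usual local estimate. If $0$ is a simple zero, Taylor's formula gives

$$|x_{n+1}|\le M|x_n|\,(|x_n|+|x_{n-1}|^2)\tag{4}$$

for small $x_{n-1},x_n$. It is uniform over functions that are uniformly bounded on a fixed disc and have $|F'(0)|$ bounded below.

## 3. Kurchatov's Method near a Cluster of Zeros

Put $s_n=x_{n-1}/x_n-1$, so that the nodes in (2) are $x_n(1\pm s_n)$. Define

$$P_k(s)=\frac{(1+s)^k-(1-s)^k}{2s}=\sum_{i\text{ odd}}\binom ki s^{i-1}.$$

For $k\ge2$ let $R_k=1/(P_k-1)$ and $J_k=[0,1/(k-1)]$. For $F(x)=x^k$ the method becomes $s_{n+1}=R_k(s_n)$, $x_{n+1}=x_n/(1+s_{n+1})$.

**Lemma 1.** *The function $R_k$ maps $\mathbb R$ into $(0,1/(k-1)]$, and $|R_k'|\le1/3$ on $J_k$. It has a unique real fixed point $\sigma_k$. The numbers $\mu_k=1+\sigma_k$ decrease with $k$, and $\mu_2=2$. For $k\ge3$ we have $R_k'<0$ on $(0,\infty)$.*

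**Proof.** The polynomial $P_k$ is even, has nonnegative coefficients, and satisfies $k\le P_k<P_{k+1}$ on $\mathbb R$. For $s\in J_k$ and odd $i\ge3$,

$$(i-1)\binom ki s^{i-2}\le\frac{k-2}{3}\binom k{i-2}s^{i-3}.$$

Hence $P_k'\le(k-2)P_k/3$ and $|R_k'|\le k(k-2)/(3(k-1)^2)$ on $J_k$. The assertions follow. □

Fix $k\ge2$ and write $\mu=\mu_k$, $\sigma=\sigma_k$. Consider functions

$$F(x)=g(x)\prod_{i=1}^k(x-a_i),\qquad |a_i|\le r,$$

where $r\ge0$ and $g/g(0)$ is holomorphic and bounded by a fixed constant on a fixed disc about $0$. When $|x|+r/|x|$ is small,

$$\frac{F(xy)}{g(0)x^k}=y^k+O(|x|+r/|x|),\qquad |y|\le4.$$

By Cauchy's estimates, the divided difference in (2) equals $g(0)x_n^{k-1}\bigl(P_k(s_n)+O(|x_n|+r/|x_n|)\bigr)$, and

$$s_{n+1}=R_k(s_n)+O\!\left(|x_n|+\frac r{|x_n|}\right),\qquad x_{n+1}=\frac{x_n}{1+s_{n+1}}.\tag{5}$$

The same argument gives (5) uniformly on any compact set of values of $s_n$ on which $P_k\ne0,1$.

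Let $V$ be the open $\eta_0$-neighbourhood of $J_k$ in $\mathbb C$. We take $\eta_0<\frac12\min_{J_k}R_k$ so small that $P_k\ne0,1$ and $|R_k'|\le1/2$ on $\overline V$.

**Lemma 2.** *There is $\delta>0$, uniform over these functions, with the following property. Let $0<|x_0|<\delta$ and $s_0\in V$. As long as $|x_0|,\dots,|x_{n-1}|\ge r/\delta$, the orbit is well defined up to $x_n$, we have $s_n\in V$, and*

$$\frac{\mu^nx_n}{\mu^lx_l}=\exp O\!\left(|s_l-\sigma|+|x_l|+\frac r{|x_n|}\right),\qquad 0\le l<n.\tag{6}$$

*In particular, $|x_n|\asymp\mu^{-n}|x_0|$. If $r=0$, then $\Psi=\lim\mu^nx_n$ exists, depends holomorphically on the starting pair, and satisfies $|\Psi|\asymp|x_0|$.*

**Proof.** For small $\delta$, formula (5) places $s_{i+1}$ within distance less than $\eta_0$ of $R_k(J_k)$. Thus $s_{i+1}\in V$, and $1/3\le|x_{i+1}/x_i|\le\beta$ for a fixed $\beta<1$. Moreover,

$$|s_{i+1}-\sigma|\le\tfrac12|s_i-\sigma|+C(|x_i|+r/|x_i|).$$

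Summation gives

$$\sum_{i=l}^n|s_i-\sigma|\le2|s_l-\sigma|+C'(|x_l|+r/|x_n|).$$

The left side of (6) is $\prod_{i=l+1}^n\mu/(1+s_i)$, so (6) follows. For $r=0$ the product converges locally uniformly. □

For $r=0$ we call the set $\{0<|x_0|<\delta,\ s_0\in V\}$ the *trap* of the zero.

**Definition 2.** *Let $0$ be a zero of multiplicity $k\ge2$. A well-defined orbit has phase $\Psi\in\mathbb C^*=\mathbb C\setminus\{0\}$ if $\mu_k^nx_n\to\Psi$.*

Now let $q$ be a monic polynomial of degree $k\ge2$, and put

$$K(x,h)=[x+h,x-h;q]=\sum_{i\text{ odd}}\frac{q^{(i)}(x)}{i!}h^{i-1}.$$

For large $x_n$, formula (5) holds with error $O(1/|x_n|)$. In the coordinates $(1/x,s)$ the method therefore has a fixed point $(0,\sigma)$ with eigenvalues $\mu$ and $R_k'(\sigma)$.

For $k\ge3$ this is a saddle. The holomorphic unstable manifold theorem and Koenigs' linearization theorem [15] give a germ $\varphi(\zeta)=1/\zeta+O(1)$ satisfying

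$$\varphi(\mu\zeta)=\varphi(\zeta)-\frac{q(\varphi(\zeta))}{K(\varphi(\zeta),\varphi(\zeta)-\varphi(\zeta/\mu))}.\tag{7}$$

For $k=2$, method (2) is Newton's method, and Koenigs' theorem alone gives $\varphi$. Equation (7) extends $\varphi$ meromorphically to $\mathbb C$.

Write $\varphi_n(\zeta)=\varphi(\mu^n\zeta)$. Call $\zeta$ *regular* if $(\varphi_n(\zeta))_{n\in\mathbb Z}$ is a well-defined orbit. All but countably many $\zeta$ are regular. An orbit that tends to the fixed point in backward time lies on the unstable curve. Hence, for a well-defined orbit $(z_i)_{i\le i_0}$ of $q$,

$$\lim_{i\to-\infty}\mu^iz_i=\Psi\in\mathbb C^*\quad\Longrightarrow\quad z_i=\varphi_i(1/\Psi).\tag{8}$$

**Proposition 1.** *If $k\ge3$ and $q$ has at least two distinct zeros, then $\varphi_{-1}$ and $\varphi_0$ are algebraically independent over $\mathbb C$.*

**Proof.** Let $\zeta\ne0$, and suppose that some $\varphi_n(\zeta)$ is infinite. At the first such index, $s_n=-1$. By the form of (5) at infinity, all later terms are infinite and $s_{n+j}=R_k^{\circ j}(-1)$. None of these numbers equals $\sigma$, because $R_k$ is even, is injective on $[0,\infty)$, and $\sigma\ne1$. Thus $\zeta=0$ is the only point where $\varphi=\infty$ and $s_0=\sigma$.

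Suppose that $(\varphi_{-1},\varphi_0)$ lies on an irreducible algebraic curve, with compact normalization $\Gamma$. We obtain nonconstant holomorphic maps $\gamma:\mathbb C\to\Gamma$ and $\psi:\Gamma\to\Gamma$ with

$$\psi(\gamma(\zeta))=\gamma(\mu\zeta),\qquad \gamma^{-1}(\gamma(0))=\{0\},\qquad\gamma'(0)\ne0.$$

A nonconstant map from $\mathbb C$ to a torus takes each value infinitely often, and higher genus is impossible. So $\Gamma$ is a sphere.

The set $E$ of values omitted by $\gamma$ is finite and satisfies $\psi^{-1}(E)\subset E$. Since $\psi$ is surjective, it permutes $E$. Every preimage of $\gamma(0)$ under $\psi$ is therefore a value of $\gamma$, and so equals $\gamma(0)$. This preimage is simple, since the multiplier is $\mu$. Thus $\psi$ is a Möbius map. In a coordinate where $\psi(z)=\mu z$, the map $\gamma$ is linear, so $\varphi$ is rational.

A pole of $\varphi$ in $\mathbb C^*$ would produce infinitely many poles. A pole of order $j$ at infinity would make $\mu^{-j}-1<0$ a fixed point of $R_k$. Hence $\varphi(\zeta)=a+1/\zeta$. Writing $q(a+z)=\sum c_iz^i$, we obtain from (7)

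$$c_i\bigl(1-(1-1/\mu)P_i(\sigma)\bigr)=0\quad\text{for all }i.$$

Since $P_i(\sigma)$ increases strictly with $i$, only $c_k$ is nonzero. This contradicts the hypothesis on $q$. □

## 4. Estimation of the Degrees of the Iterates

In this section $q$ is monic of degree $k\ge3$ and has $\kappa\ge2$ distinct zeros. Let $D$ be the degree of $K$ in $h$:

$$D=k-1\ \text{ for odd }k,\qquad D=k-2\ \text{ for even }k.$$

The method defines the rational map

$$f(u,v)=\left(v,\ v-\frac{q(v)}{K(v,v-u)}\right)$$

of $\mathbb P^2$, and a generic point has $D$ preimages. Write its iterates as $f^n=(X_{n-1},X_n)$, and let $d_n$ be the algebraic degree of $f^n$. For an irreducible curve $Z$, we denote by $w=\operatorname{ord}_Z$ the order of a function or differential form along $Z$.

**Lemma 3.** *Let rational functions $Y_1,Y_2$ vanish along $Z$, with $dY_1\wedge dY_2\not\equiv0$. Put $b=\min w(Y_i)$ and $A=1+w(dY_1\wedge dY_2)$. If a nonzero polynomial $L$ has multiplicity $\nu$ at the origin, then*

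$$w(L(Y_1,Y_2))\le\nu(A-b).$$

**Proof.** After a generic linear change, $w(Y_1)=b$ and $L(0,\cdot)$ vanishes to order $\nu$. Near a generic point of $Z$ choose coordinates $(\tau,t)$ with $Y_1=\tau^b$. In the expansion $Y_2=\sum c_i(t)\tau^i$, the first nonconstant coefficient has index $A-b$. Up to a unit, $L(y_1,y_2)$ is a product of $\nu$ factors $y_2-p_i(y_1)$, where the $p_i$ are Puiseux series. Since $p_i(\tau^b)$ does not depend on $t$, each factor has order at most $A-b$. □

**Proposition 2.** *There is $\Lambda>D$ such that $d_{n+1}\ge\Lambda d_n$ for all $n\ge0$.*

**Proof.** Put $H_n=X_n-X_{n-1}$ and $K_n=K(X_n,H_n)$, so that $H_{n+1}=-q(X_n)/K_n$.

*Step 1: Poles.* Call $Z$ *polar* at time $n$ if $w(X_n)<0$. When an affine curve first becomes polar, $X_{n-1}/X_n-1=-1$ on it. On the line at infinity this ratio is nonconstant. In both cases (5) shows that the pole persists with the same order, and that the ratio never vanishes identically on $Z$.

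Consequently $H_n$ and $X_n$ have the same polar divisor. It contains the polar divisor of $X_{n-1}$, so its degree is $d_n$. Counting the zeros of $H_{n+1}$ gives

$$d_{n+1}=kd_n-\sum_Zg_n(Z)\deg Z,\tag{9}$$

where $g_n(Z)=\min\{w(q(X_n)),w(K_n)\}$ for nonpolar $Z$, and $g_n(Z)=0$ for polar $Z$.

*Step 2: Sources of cancellation.* Call $Z$ *free* at time $n$ if it is not polar and $X_{n-1},X_n$ are not both constant on it. Every affine curve is free at time $0$.

Call $Z$ *captured* at time $n$ if $X_{n-1}=X_n=a$ on $Z$, where $a$ is a zero of $q$ of multiplicity $m$, and one of the following holds:

- $m=1$;
- $m\ge2$, and the restriction of $-H_n/(X_n-a)$ to $Z$ is nonconstant or is a constant in $J_m$.

By (4) and (5), a captured curve stays captured and has $g_n=(m-1)w(X_{n-1}-a)$. Captured curves therefore contribute at most $(k-\kappa)d_{n-1}$ to the sum in (9).

Let $Z$ be free at time $n$. If $X_n$ is nonconstant on $Z$, then $g_n=0$, and $Z$ is free or polar at time $n+1$. Otherwise $X_n=a$ on $Z$ and $H_n$ is nonconstant. There are four cases.

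1. $q(a)=0$ and $K(a,\cdot)\not\equiv0$. Then $g_n=0$ and $w(H_{n+1})=m\,w(X_n-a)$, so $Z$ becomes captured.
2. $q(a)\ne0$, and $K(a,\cdot)$ is nonconstant or identically zero. Then $g_n=0$, and $Z$ stays free or becomes polar.
3. $q(a)=0$ and $K(a,\cdot)\equiv0$. Then $q$ is even about $a$, and $K=(x-a)\tilde K$, where $\tilde K(a,h)=q'(a+h)/h$ is nonconstant. Thus $g_n=w(X_n-a)$. On $Z$, the ratio $H_{n+1}/(X_n-a)$ is nonconstant if $m=2$ and zero if $m\ge4$. So $Z$ becomes captured.
4. $q(a)\ne0$ and $K(a,\cdot)$ is a nonzero constant.

Cases 3 and 4 require $k$ to be even and $a$ to be the centroid of the zeros. They cannot both occur for the same $q$. Put $\chi=1$ if case 3 occurs and $\chi=0$ otherwise.

If case 4 occurs, translate so that $a=0$. Then $q(x)-q'(0)x$ is even and $q(0)q'(0)\ne0$. Let $\ell=\{v=0\}$. Let $N\in\{2,3,\dots,\infty\}$ be the first positive time at which $\ell$ is free, captured or polar. Put $\gamma_j=g_j(\ell)$ for $1\le j<N$, and $\gamma_j=0$ for $j\ge N$. If case 4 does not occur, put all $\gamma_j=0$.

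A curve $Z$ in case 4 at time $n$ is mapped dominantly to $\ell$ by $f^n$. Hence $g_{n+j}(Z)=w(X_n)\gamma_j$ for $1\le j<N$. If $N$ is finite, $Z$ is free, captured or polar at time $n+N$. The zero divisor of $X_n$ has degree $d_n$, so (9) yields

$$d_{n+1}\ge(k-\chi)d_n-(k-\kappa)d_{n-1}-\sum_{j=1}^n\gamma_jd_{n-j},\qquad d_{-1}:=0.\tag{10}$$

*Step 3: Case 4 with $k\ge6$.* Take $w=\operatorname{ord}_\ell$, and set

$$B_j=1+w\!\left(dX_j\wedge\frac{dH_j}{H_j}\right),\qquad L=h\,\partial_hK,\qquad L_j=L(X_j,H_j).$$

We have

$$dX_{j+1}\wedge\frac{dH_{j+1}}{H_{j+1}}=dX_j\wedge\frac{dH_{j+1}}{H_{j+1}}=-\frac{L_j}{K_j}\,dX_j\wedge\frac{dH_j}{H_j}.$$

For $0\le j<N$ the middle form has at most a simple pole along $\ell$. Therefore

$$B_{j+1}+w(K_j)=B_j+w(L_j),\qquad B_{j+1}\ge0.\tag{11}$$

The form of $q$ gives $L=xh^2\tilde L(x^2,h^2)$, where both $\tilde L(\cdot,0)$ and each $\tilde L(x^2,\cdot)$ have degree exactly $k/2-2$. In particular $B_0=1$ and $B_1=2$. The multiplicity of $L$ is at most $k/2$ at every point other than the origin, and at most $k/2-2$ where $xh\ne0$.

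For $1\le j<N$, the pair $(X_j,H_j)$ has a constant finite value $(a_j,h_j)$ on $\ell$. Apply Lemma 3 to $X_j-a_j$ and $H_j-h_j$. Here $A=B_j+w(H_j)$.

If $h_j\ne0$, then $w(H_j)=0$. If $h_j=0$, then $q(a_j)=0$, so $a_j\ne0$. In that case $w(H_j)\le w(X_j-a_j)$, because $\ell$ is not captured, and so $w(H_j)=b$. In both cases $A-b\le B_j$, and (11) gives

$$B_{j+1}+\gamma_j\le(1+k/2)B_j\le DB_j.$$

For $j=1$ we have $a_1=h_1=-q(0)/q'(0)\ne0$ and $A-b\le1$. This gives the sharper bound $B_2+\gamma_1\le k/2$. Telescoping, we obtain

$$\sum_{j\ge1}\gamma_j\Lambda^{-j}\le\frac{\gamma_1+B_2}{\Lambda}\le\frac{k}{2\Lambda}\qquad\text{for }\Lambda\ge D.\tag{12}$$

*Step 4: Case 4 with $k=4$.* Now $K=q'(x)+4xh^2$ and $L=8xh^2$. Identity (11) and $B_1=2$ still hold. Suppose that $j$ is the first index with $\gamma_j>0$.

For $1\le i<j$, neither $q(a_i)$ nor $K(a_i,h_i)$ vanishes, since otherwise $\ell$ would become captured or polar. So each of these points determines the next, and $h_1,\dots,h_j\ne0$. If $a_i=0$ for some $1\le i<j$, the next point is $(a_1,h_1)$. The sequence is then periodic and never reaches a common zero of $q$ and $K$. Since also $q(a_j)=0$, we conclude that $a_1,\dots,a_j\ne0$, and (11) gives $B_j=2$.

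The functions $x-a_j$ and $K$ are local coordinates at $(a_j,h_j)$. By Lemma 3, every nonzero linear combination of $X_j-a_j$ and $K_j$ has order exactly one. Thus $\gamma_j=1$, and $(X_j-a_j)/K_j$ is nonconstant on $\ell$. At time $j+1$ the line is free if $a_j$ is a simple zero, and captured otherwise. Hence

$$\sum_{j\ge1}\gamma_j\le1.\tag{13}$$

*Step 5: Conclusion.* By (10) and induction, it suffices to find $\Lambda>D$ with

$$k-\chi-\frac{k-\kappa}{\Lambda}-\sum_{j\ge1}\gamma_j\Lambda^{-j}\ge\Lambda.$$

If neither case 3 nor case 4 occurs, this holds strictly at $\Lambda=k-1\ge D$. In case 3 we have $\kappa\ge3$, and it holds strictly at $\Lambda=k-2=D$. In case 4 with $k\ge6$, it holds strictly at $\Lambda=D$ by (12). In each of these situations we increase $\Lambda$ slightly. In case 4 with $k=4$, estimate (13) allows $\Lambda=3>D$. □

## 5. Convergence to Each Zero along the Invariant Curve

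Let $T(r)$ be the Nevanlinna characteristic of $\varphi$ [16]. Equation (7) gives $T(\mu r)=O(T(r))$. For a lower bound we use two standard results on a smooth projective surface.

- **Siu's inequality** [17, Theorem 2.2.15]. If $A,B$ are nef divisors and $A^2>2A\cdot B$, then a positive multiple of $A-B$ is linearly equivalent to an effective divisor.
- **First main theorem** [18, Chapter 2]. Up to $O(1)$, the characteristic of an entire curve with respect to a divisor class is additive and compatible with pullback. It is bounded below if the class contains an effective divisor whose support does not contain the curve.

**Proposition 3.** *If $k\ge3$ and $q$ has at least two distinct zeros, there are $\Lambda_1>D$ and $c>0$ such that $T(\mu^j)\ge c\Lambda_1^j$ for all large $j$.*

**Proof.** Fix $\Lambda_1\in(D,\Lambda)$. Choose $n$ so large that $M=\lfloor\Lambda^n/3\rfloor$ satisfies $M-D^n-1\ge\Lambda_1^n$.

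Blow up $\mathbb P^2$ so that $f^n$ and $f^{2n}$ become morphisms. Let $E_0,E_1,E_2$ be the pullbacks of a line under the identity, $f^n$ and $f^{2n}$. These divisors are nef, and

$$E_0\cdot E_1=d_n,\qquad E_0\cdot E_2=d_{2n},\qquad E_1\cdot E_2=D^nd_n.$$

For $A=E_2+D^nE_0$ and $B=ME_1$, Proposition 2 gives

$$A^2\ge2D^nd_{2n}\ge2D^n\Lambda^nd_n>4MD^nd_n=2A\cdot B.$$

The curve $[1:\varphi_{-1}:\varphi_0]$ lifts to the blow-up and is Zariski dense by Proposition 1. Its characteristic $\hat T$ therefore satisfies

$$M\hat T(\mu^nr)\le\hat T(\mu^{2n}r)+D^n\hat T(r)+O(1).$$

Since $\hat T$ is increasing and unbounded, $\hat T(\mu^{2n}r)\ge\Lambda_1^n\hat T(\mu^nr)$ for large $r$. Finally, $\hat T(r)=O(T(r))$. □

**Theorem 2.** *Let $q$ be monic with at least two distinct zeros, and let $0$ be a zero of multiplicity $m$.*

*(a) If $m=1$, then $\varphi_n(\zeta)\to0$ for some regular $\zeta$.*

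*(b) If $m\ge2$ and $\mathcal O\subset\mathbb C^*$ is a nonempty open set with $\mu_m\mathcal O=\mathcal O$, then for some regular $\zeta$ the orbit $(\varphi_n(\zeta))$ has a phase in $\mathcal O$.*

**Proof.** For $q(x)=(x-\alpha)^2-\beta^2$ we have $\varphi(\zeta)=\alpha+\beta\coth(\beta\zeta)$, and the assertion is clear. Let $k\ge3$.

*Step 1: A condition for convergence.* Write $K=x^e\tilde K$, where $e=1$ if $q$ is even and $e=0$ otherwise. Then $p(u)=\tilde K(0,-u)$ is a nonzero polynomial of degree at most $D$, and

$$\omega(u)=\frac{|p(u)|}{(1+|u|)^D}$$

is bounded. Suppose that a well-defined orbit satisfies

$$|x_n|<\eta\,\omega(x_{n-1})\tag{14}$$

with $\eta$ small. For $|v|\le1$ we have $\tilde K(v,v-u)=p(u)+O(|v|(1+|u|)^D)$. Hence

$$x_n=O(\eta),\qquad |x_{n+1}-x_n|\le C\eta\,|x_n|^{m-e-1}.$$

If $m=1$, the orbit converges to $0$ by (4). If $m-e\ge2$, then $s_{n+1}=O(\eta)$. The remaining case is $m=2$, $e=1$. There $x_{n+1}=O(\eta)$ and $\tilde K(0,0)=q''(0)$, so $x_{n+2}=x_{n+1}(1/2+O(\eta))$ and $s_{n+2}=1+O(\eta)$.

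Thus, whenever $m\ge2$, the pair $(x_{n+1},x_{n+2})$ lies in the trap and $x_{n+2}=O(\eta)$.

*Step 2: The first main theorem.* Assume that the theorem fails, and put

$$\Theta(\zeta)=\log\frac{\omega(\varphi(\zeta/\mu))}{|\varphi(\zeta)|}.$$

There is no point $\zeta_0$ at which $\Theta$ tends to $+\infty$. For $m=1$ this follows from Step 1. For $m\ge2$, Step 1 and Lemma 2 would make the phase a nonvanishing holomorphic function on a punctured neighbourhood of $\zeta_0$, tending to $0$ at $\zeta_0$. Its image would contain a punctured neighbourhood of $0$. The phase would then lie in $\mathcal O$ on a nonempty open set, which contains regular points.

It follows that $\omega(\varphi(\zeta/\mu))$ vanishes at each zero of $\varphi$, to at least the same order. The function $\omega$ is comparable to a product of chordal distances to $D$ points of the sphere. Also,

$$\log^+\frac1{|\varphi|}\le\log\frac1{\omega(\varphi_{-1})}+\Theta^++O(1).$$

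Adding the counting functions and applying Nevanlinna's first main theorem, we get

$$T(r)\le D\,T(r/\mu)+\frac1{2\pi}\int_0^{2\pi}\Theta^+(re^{it})\,dt+O(1).\tag{15}$$

*Step 3: The integral term.* Give the annulus $\mathcal A=\{1\le|\zeta|<\mu\}$ its normalized logarithmic area. Fix a small $\eta$. Let $W_j$ be the set of regular $\zeta\in\mathcal A$ for which $j$ is the first nonnegative index satisfying (14). These sets are disjoint, so their areas $|W_j|$ tend to zero. They are empty if $m=1$.

In the trap, each step reduces the modulus by a factor of at most three. Hence, for $\zeta\in W_j$ and $n\ge j$,

$$\Theta^+(\mu^n\zeta)\le\sum_{i=j}^{j+2}\log^+\frac1{|\varphi_i(\zeta)|}+C(n+1).$$

At the remaining regular points of $\mathcal A$ we have $\Theta^+(\mu^n\zeta)\le\log(1/\eta)$.

The Poisson–Jensen formula in the disc of radius $R=\mu^{i+2}$ gives

$$\log^+\frac1{|\varphi(z)|}\le C(T(R)+1)+\sum_{\varphi(a)=0,\ |a|<R}\log\frac{2R}{|z-a|},\qquad |z|\le\mu^{i+1}.$$

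The sum has $O(T(\mu R)+1)$ terms. After the substitution $z=\mu^i\zeta$, each has bounded norm in $L^2(\mathcal A)$. Therefore

$$\bigl\|\log^+(1/|\varphi_i|)\bigr\|_{L^2(\mathcal A)}\le C(T(\mu^i)+1).$$

Let $t_n$ be the mean of $T(r)+1$ over $[\mu^n,\mu^{n+1}]$ with respect to $dr/r$. Averaging (15) and using the Cauchy–Schwarz inequality on each $W_j$, we obtain

$$t_n\le Dt_{n-1}+C\sum_{j=0}^n|W_j|^{1/2}t_j+C(n+1).$$

Fix $\Lambda_2\in(D,\Lambda_1)$, and choose $\varepsilon>0$ with $D/\Lambda_2+\varepsilon/(\Lambda_2-1)<1-\varepsilon$. Since $|W_j|\to0$,

$$(1-\varepsilon)t_n\le Dt_{n-1}+\varepsilon\sum_{j<n}t_j+C_\varepsilon(n+1).$$

Induction gives $t_n=O(\Lambda_2^n)$, which contradicts Proposition 3. □

## 6. Uniform Convergence and Estimation of Error

Put $\theta_1=1/2$ and $\theta_k=1/\mu_k$ for $k\ge2$. These numbers are nondecreasing.

Let holomorphic functions $F_j$ with $F_j(0)=0$ converge uniformly on a disc about $0$ to a function $F$. Suppose that $0$ is a zero of $F$ of finite multiplicity $k$.

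**Definition 3.** *A pair is reliable for $(F_j)$ if there are a neighbourhood of it and a constant $C$ such that, for all large $j$, every pair in the neighbourhood generates a well-defined orbit of $F_j$ with $|x_n|\le C\theta_k^n$.*

Reliable pairs form an open set. A pair is reliable whenever finitely many well-defined steps for $F$ take it to a reliable pair.

**Proposition 4.** *If $k=1$, all pairs near $(0,0)$ are reliable. If $k\ge2$, then after passing to a subsequence there is a nonempty open set $\mathcal O=\mu_k\mathcal O\subset\mathbb C^*$ such that every pair whose $F$-orbit has a phase in $\mathcal O$ is reliable.*

**Proof.** We use induction on $k$. The case $k=1$ follows from (4).

Let $k\ge2$ and $\mu=\mu_k$. On a smaller disc write $F_j=g_j\prod_{i=1}^k(x-a_{ij})$, where $g_j$ converges to a zero-free function and $r_j=\max_i|a_{ij}|\to0$. If $r_j=0$ for infinitely many $j$, Lemma 2 allows $\mathcal O=\mathbb C^*$.

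Otherwise choose integers $n_j$ with $1\le r_j\mu^{n_j}<\mu$. Along a subsequence,

$$G_j(z)=\frac{\mu^{kn_j}}{g_j(0)}F_j(\mu^{-n_j}z)$$

converges locally uniformly on $\mathbb C$ to a monic polynomial $q$ of degree $k$. It vanishes at $0$ and at a point of modulus at least one. So $0$ has multiplicity $m<k$.

Apply the induction hypothesis to $(G_j)$, and then apply Theorem 2 to $q$. We find a regular $\zeta_0$ whose orbit reaches a pair that is reliable for $(G_j)$. For all $\zeta$ in an open neighbourhood $\Sigma\subset\mathbb C^*$ of $\zeta_0$, the orbit is well defined up to the same time and also reaches a reliable pair. Put

$$\mathcal O=\{\mu^i/\zeta:\ \zeta\in\Sigma,\ i\in\mathbb Z\}.$$

Let the $F$-orbit of a pair $P$ have phase $\Psi\in\mathcal O$. We may assume that $P$ lies in the trap. If $P$ is not reliable, then along a subsequence there are pairs $P_j\to P$ such that no further subsequence of their $F_j$-orbits $(x_n^{(j)})$ is well defined with a common bound $C\theta_k^n$.

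By Lemma 2 and the choice of $n_j$, there is an integer $i_0$, independent of $j$, such that these orbits are well defined for $n\le n_j+i_0$ and satisfy

$$|x_n^{(j)}|\asymp\mu^{-n}\tag{16}$$

in that range. Put $z_i^{(j)}=\mu^{n_j}x_{n_j+i}^{(j)}$, which is an orbit of $G_j$. Along a diagonal subsequence, $z_i^{(j)}\to z_i$ for every $i\le i_0$. The limit is a well-defined orbit of $q$, because for each $i$ the divided differences stay away from zero, by the formula preceding (5).

Apply (6) with $n=n_j+i$. Let $j\to\infty$ and then $l\to\infty$. This gives

$$\mu^iz_i=\Psi\exp O(\mu^i).$$

By (8), $z_i=\varphi_i(1/\Psi)$. By the definition of $\mathcal O$, this orbit passes through well-defined steps to a pair that is reliable for $(G_j)$. For large $j$, the orbit $(z_i^{(j)})$ is therefore well defined for all $i\ge i_0$, with $|z_i^{(j)}|\le C\theta_m^i\le C'\theta_k^i$.

Together with (16), this yields $|x_n^{(j)}|\le C''\theta_k^n$ for all $n$, contradicting the choice of $P_j$. □

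**Proof of Theorem 1.** By (C) and Hurwitz's theorem, the multiplicities of the zeros in $\Omega_0$ are bounded by some $k_0$. Put $\theta=\theta_{k_0}$.

Suppose that the theorem fails. Then there are $F_j\in\mathcal F$ and zeros $\xi_j\in\Omega_0$ for which no disc of radius $1/j$ gives (3) with $C=j$. Along a subsequence, $F_j(\xi_j+\cdot)$ converges near $0$ to a function with a zero of multiplicity $k\le k_0$.

Proposition 4 provides a reliable pair of the form $(z,z)$. This is clear for $k=1$. For $k\ge2$, Lemma 2 shows that the phase of $(z,z)$ is holomorphic for small $z\ne0$, with modulus comparable to $|z|$. Its values cover a punctured neighbourhood of $0$, and so meet $\mathcal O$.

A neighbourhood of $(z,z)$ contains a product $U(z,\rho)\times U(z,\rho)$. Translating by $\xi_j$ gives a contradiction for large $j$. □

**Corollary 2.** *In Theorem 1, let $x_*$ be simple. Let $\Delta$ be the smaller of $1$ and the distance from $x_*$ to the other zeros of $F$. There is $N\le C_1(1+\log(1/\Delta))$, with $C_1$ depending only on $\mathcal F$ and $\Omega_0$, such that*

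$$|x_{N+n}-x_*|\le\Delta\,2^{-2^n},\qquad n=0,1,\dots$$

**Proof.** By compactness, on a disc of fixed radius about $x_*$ the function $F$ is a monic polynomial of bounded degree times a function whose modulus has uniform positive lower and upper bounds. Hence, for a fixed $c\in(0,1]$, the functions $F(x_*+c\Delta z)/(c\Delta F'(x_*))$ are uniformly bounded on $U(0,1)$.

Thus (4) holds for $e_n=|x_n-x_*|/(c\Delta)$ with a uniform $M$. Fix a small $\varepsilon<1$ with $2M\varepsilon\le1$. By (3), $e_{N-1},e_N\le\varepsilon/2$ for some $N$ of the stated size. Induction using (4) gives $e_{N+n}\le\varepsilon\,2^{-2^n}$. □

**Remark 1.** The separation of the zeros therefore affects the number of iterations only logarithmically, and does not affect the number of starting pairs. Unlike [6], our argument gives no explicit bound on the size of $S$.

## 7. Examples

**Example 1.** *Complex starting points are necessary, even when all zeros are real.* Let $F(x)=(x-c)^3-\varepsilon^2(x-c)$ with $c\in\mathbb R$ and $\varepsilon>0$. For $y_n=x_n-c$ and $h_n=x_n-x_{n-1}$,

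$$y_{n+1}-\varepsilon=(y_n-\varepsilon)\left(1-\frac{y_n(y_n+\varepsilon)}{3y_n^2-\varepsilon^2+h_n^2}\right).$$

For real data with $y_n>\varepsilon$, the last factor lies in $(0,1)$. By symmetry, no real pair with $|x_0-c|>\varepsilon$ finds the middle zero. Any finite set of real pairs therefore fails for suitable $c\in(-1,1)$ and $\varepsilon$. By Corollary 1, one finite set of complex pairs works for all these cubics.

**Example 2.** *The cancellation in case 4 of Proposition 2 does occur.* For $q(x)=x^4-x^2-6x+6$ we have $K(0,h)=-6$. Starting from $x_0=0$ and any $x_{-1}$ gives $x_1=1$, and then $q(1)=K(1,1)=0$. A whole line of starting pairs is sent to a point where (2) has the form $0/0$, and $\gamma_1=1$.

**Example 3.** *Integral equations with a kernel of rank one.* Consider

$$x(s)=b(s)+a(s)\int_0^1G(t,x(t))\,dt$$

in the complex space $C[0,1]$, where $a\not\equiv0$ and $G$ is continuous and entire in its second argument. Example 3 of [1] has this form. With the divided difference used there, the line $\{b+za:z\in\mathbb C\}$ is invariant. On this line the method is (2) for

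$$F(z)=z-\int_0^1G(t,b(t)+za(t))\,dt.$$

Suppose that $(a,b)$ ranges over a compact set for which no such $F$ vanishes identically. Then Corollary 1 gives one finite set of starting values of $z$ that finds all solutions with $|z|$ below a prescribed bound, including at and near bifurcation points.

## 8. Conclusions

For a compact family of nonzero analytic functions of one complex variable, the convergence domain of Kurchatov's method for every zero in a fixed compact set contains a disc of uniform radius. A finite set of starting pairs therefore finds all these zeros, however they are clustered. For a simple zero, the quadratic phase begins after a number of steps that is at most logarithmic in the inverse separation. An explicit bound for the number of starting pairs, and in particular whether it can be polynomial in the degree, is not settled here.
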